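# Hartigan-Type Theorems for the Poisson and Multinomial Distributions with Restricted Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartigan showed that truncating the uniform prior for a normal mean to a convex set never increases the risk on that set. We prove finite-sample counterparts for count data, for both point estimation and predictive density estimation under the Kullback-Leibler divergence. For any number of Poisson means, truncating the uniform prior strictly reduces the risk on every lower set that is convex for the Fisher metric. Among Fisher-convex sets, only lower sets give domination in estimation for all exposures, and the corresponding statement for the Jeffreys prior is false. We also prove a multinomial theorem whose conditions involve neither the sample size nor the number of cells.

## 1 Introduction

When a parameter is known to lie in a set $C$, the usual Bayesian response is to truncate a default prior to $C$. Whether this reduces the risk everywhere on $C$ is a basic question of restricted estimation. Katz (1961) treated a nonnegative normal mean. Hartigan (2004) gave a positive answer for a multivariate normal mean, the uniform prior, and every closed convex set with nonempty interior. Fourdrinier et al. (2011) carried this over to predictive density estimation under the Kullback-Leibler (KL) divergence. For location and scale families, see Kubokawa et al. (2013) and L'Moudden et al. (2017).

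Discrete models lack this invariance, and less is known about them. Hamura and Kubokawa (2019, 2020) obtained dominance conditions for negative binomial and Poisson models. Hamura (2021), the starting point of the present work, studied a binomial probability restricted to an interval and showed that truncation can increase the risk. The Poisson and binomial arguments use incomplete gamma and beta functions and are one-dimensional. In higher dimensions, Komaki (2004) and Li and Komaki (2022) improved on the Jeffreys prior for Poisson means $\lambda_i$ by priors that are superharmonic in the coordinates $\sqrt{\lambda_i}$. A truncated prior is not superharmonic, and to our knowledge no analogue of Hartigan's theorem has been available for count data.

We obtain the following results.

- For independent Poisson means, the truncated uniform prior dominates the untruncated one on every lower set that is convex in the coordinates $\sqrt{\lambda_i}$. There is no condition on the dimension, the exposures, or the size of the set (Theorem 3.1).
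- The lower-set condition is necessary for domination at all exposures (Theorem 3.2). The square root cannot be replaced by a smaller power, and the uniform prior cannot be replaced by the Jeffreys prior (Theorem 3.3).
- For the multinomial distribution with the uniform prior, domination holds on the same class of sets in the odds, provided that the reference cell has probability at least $0.95$ on the set. The sample size and the number of cells are arbitrary (Theorem 4.1).

As in Hartigan's proof, we integrate by parts and apply a supporting-hyperplane inequality at the boundary of $C$. The new step compares the boundary terms at neighbouring sample points, which allows the logarithmic part of the loss to be summed by parts.

Section 2 fixes notation and connects prediction to estimation. Sections 3 and 4 treat the Poisson and multinomial cases. Proofs of the lemmas are collected in the Appendix.

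## 2 Preliminaries

### 2.1 Restricted parameter spaces

For $s\in\mathbb R_+^d=[0,\infty)^d$, write $|s|=\sum_i s_i$, $\sqrt s=(\sqrt{s_i})_i$, and $s^{a}=\prod_i s_i^{a_i}$. Let $e_i$ be the $i$th unit vector. Sums over $i$ run from $1$ to $d$.

A *region* is a closed proper subset $C$ of $\mathbb R_+^d$ with nonempty interior. It is *lower* if $0\le s\le s'$ and $s'\in C$ imply $s\in C$. It is *root-convex* if $\sqrt C=\{\sqrt s:s\in C\}$ is convex. Every convex lower region is root-convex. Examples of root-convex lower regions are sets defined by finitely many inequalities $\sum_i c_is_i^q\le1$ with $c_i\ge0$ and $q\ge1/2$.

Let $f:\mathbb R_+^d\to[0,1]$ be locally Lipschitz on $(0,\infty)^d$ and not almost everywhere zero, and put $g_i=-\partial f/\partial s_i$. We say that $f$ is *adapted to* $\lambda\in\mathbb R_+^d$ if, almost everywhere,
$$g_i(s)\ge0\ \text{ for all } i\qquad\text{and}\qquad\sum_i g_i(s)\sqrt{\lambda_is_i}\le\sum_i g_i(s)s_i.\tag{2.1}$$

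**Lemma 2.1.** *Let $C$ be a root-convex lower region and let $\lambda\in C$. For $0<\varepsilon<1$, there are functions $f_\varepsilon$, adapted to $(1-\varepsilon)^2\lambda$ and vanishing outside $C$, such that $f_\varepsilon\to1_C$ almost everywhere as $\varepsilon\to0$.*

### 2.2 Bayesian point estimation

In the Poisson case, $X_i\sim\mathrm{Po}(\lambda_i)$, $i=1,\dots,d$, are independent and the entropy loss is
$$L(\delta,\lambda)=\sum_i\{\delta_i-\lambda_i+\lambda_i\log(\lambda_i/\delta_i)\}.$$
We use the priors $\prod_i\lambda_i^{a_i-1}$, $a_i>0$. The uniform prior has $a_i=1$ and the Jeffreys prior has $a_i=1/2$. The Bayes estimator is the posterior mean $X+a$. Let $\delta^C(X)$ be the posterior mean under the prior truncated to $C$, and let
$$\Delta(\lambda;C)=E_\lambda[L(X+a,\lambda)]-E_\lambda[L(\delta^C(X),\lambda)]$$
be the reduction in risk. The model $X_i\sim\mathrm{Po}(t_i\lambda_i)$ with known exposures $t_i>0$ is covered by replacing $C$ with $tC=\{(t_is_i)_i:s\in C\}$. This rescaling preserves root-convexity and the lower-set property.

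In the multinomial case, $(X_0,X_1,\dots,X_d)$ are the counts in $n$ trials with cell probabilities $p=(p_0,\dots,p_d)$, and the loss is $\sum_{j=0}^dp_j\log(p_j/\delta_j)$. We use the Dirichlet prior $p_0^{b-1}\prod_ip_i^{a_i-1}$ and restrict the odds $\theta=(p_1,\dots,p_d)/p_0$ to $C$. Let $\Delta_n(p;C)$ be the risk of the untruncated posterior mean minus that of the truncated one.

In both cases, root-convexity is geodesic convexity for the Fisher metric. For Poisson means, that metric is Euclidean in $\sqrt\lambda$. For the multinomial distribution, $\sqrt\theta$ is the central projection of the point $\sqrt p$ of the sphere.

### 2.3 Connection formulas

Let $Y$ be an independent future observation. It consists of independent $\mathrm{Po}(c\lambda_i)$ variables, $c>0$, in the Poisson case and of $l\ge1$ further trials in the multinomial case. The Bayesian predictive density is the posterior mean of the density of $Y$ (Aitchison (1975)). The following formulas are versions of identities of Komaki (2006) and Hamura (2021).

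**Lemma 2.2.** *Truncating the prior to a lower region $C$ reduces the KL risk of the Bayesian predictive density by*
$$\int_1^{1+c}\Delta(\tau\lambda;\tau C)\frac{d\tau}\tau\qquad\text{and}\qquad\sum_{k=n}^{n+l-1}\Delta_k(p;C)$$
*in the Poisson and multinomial cases, respectively.*

We also use the logarithmic mean $\ell(A,D)=(A-D)/\log(A/D)$, with $\ell(A,A)=A$, and the classical inequalities
$$\sqrt{AD}\le\ell(A,D)\le(A+D)/2.\tag{2.2}$$

## 3 The Poisson Case

### 3.1 Bayes estimators

Let $f$ be adapted to $\lambda$, and consider the prior $f(s)s^{a-1}$. For $x\in\{0,1,\dots\}^d$, let $q_x(s)\propto s^{x+a-1}e^{-|s|}$ be normalized by $\int fq_x\,ds=1$. The untruncated and the new Bayes estimates are
$$A_i(x)=x_i+a_i\qquad\text{and}\qquad D_i(x)=\int s_ifq_x\,ds.$$
Put $r_i=r_i(s)=\sqrt{\lambda_is_i}$ and
$$u_i(x)=\int g_is_iq_x\,ds,\qquad v_i(x)=\int g_ir_iq_x\,ds,\qquad u=\sum_iu_i.\tag{3.1}$$
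Integration by parts, the definition of $D_i$, and (2.1) give, respectively,
$$u_i=A_i-D_i\ge0,\qquad q_{x+e_i}(s)=\frac{s_iq_x(s)}{D_i(x)},\qquad\sum_iv_i\le u.\tag{3.2}$$

### 3.2 Sufficient conditions for domination

**Theorem 3.1.** *Suppose that $a_i\ge1$ for all $i$ and that $C$ is a root-convex lower region. Then, for every $\lambda\in C$,*
$$\Delta(\lambda;C)\ge\tfrac12e^{-|\lambda|}\{|a|-|\delta^C(0)|\}>0.$$
*For every $c>0$, the Bayesian predictive density based on the truncated prior also has strictly smaller risk than the untruncated one at every $\lambda\in C$.*

In particular, for a single mean known to lie in $[0,\overline\lambda]$, domination holds for every $\overline\lambda$. If $C$ is bounded, then $\delta^C$ is the unique Bayes estimator for a proper prior, so the improvement is admissible on $C$.

**Proof.** First let $f$ be adapted to $\lambda$. The reduction in risk achieved by $D=(D_i)_i$ is
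$$\Delta_f=E_\lambda\Big[u(X)-\sum_i\lambda_i\log\frac{A_i(X)}{D_i(X)}\Big].$$
By (2.2), (3.2), and the inequality $z\le(1+z^2)/2$, we have at each $x$
$$\begin{aligned}\lambda_i\log\frac{A_i}{D_i}&\le\frac{\lambda_iu_i}{\sqrt{A_iD_i}}=\int g_ir_iq_x\frac{r_i}{\sqrt{A_iD_i}}\,ds\\&\le\frac12\int g_ir_iq_x\Big(1+\frac{\lambda_is_i}{A_iD_i}\Big)ds=\frac12v_i(x)+\frac{\lambda_i}{2(x_i+a_i)}v_i(x+e_i).\end{aligned}$$
Since $a_i\ge1$, a shift of the summation index (Hudson (1978)) gives
$$E_\lambda\Big[\frac{\lambda_iv_i(X+e_i)}{X_i+a_i}\Big]\le E_\lambda\Big[\frac{\lambda_iv_i(X+e_i)}{X_i+1}\Big]=E_\lambda[v_i(X)1(X_i\ge1)].$$
These expectations are finite because $0\le v_i\le u\le|x|+|a|$. Therefore,
$$\Delta_f\ge E_\lambda\Big[u(X)-\sum_iv_i(X)+\frac12\sum_iv_i(X)1(X_i=0)\Big].$$
By (3.2), the integrand is nonnegative, and at $X=0$ it is at least $u(0)/2$. Hence $\Delta_f\ge\frac12e^{-|\lambda|}\{|a|-|D(0)|\}$.

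Now let $\lambda\in C$, and apply this bound to $f_\varepsilon$ and $(1-\varepsilon)^2\lambda$ from Lemma 2.1. As $\varepsilon\to0$, we have $D(x)\to\delta^C(x)$ for each $x$. The risk of $X+a$ is continuous, and Fatou's lemma applies to the risk of $D$. This proves the first inequality.

Under the untruncated posterior at $x=0$, the total $|s|$ has mean $|a|$ and is independent of $s/|s|$. In each direction with positive coordinates, $C$ restricts $|s|$ to a bounded interval starting at $0$. Hence $|\delta^C(0)|<|a|$. The statement on prediction follows from Lemma 2.2. $\square$

### 3.3 Necessary conditions for domination

In contrast to the normal case, convexity alone is not enough.

**Theorem 3.2.** *Suppose that $a_i\ge1$ for all $i$ and that $C$ is a root-convex region. Then $\Delta(\lambda;tC)\ge0$ for all $t\in(0,\infty)^d$ and all $\lambda\in tC$ if and only if $C$ is lower.*

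The next theorem concerns the other two assumptions of Theorem 3.1.

**Theorem 3.3.** *Let $d=2$.*

*(i) Let $a_1,a_2>0$, $0<q<1/2$, and $C=\{s:s_1^q+(s_2/\Lambda)^q\le1\}$. Then $\Delta((0,\Lambda);C)<0$ for all sufficiently large $\Lambda$.*

*(ii) Let $a_1=a_2=1/2$. Then there is a compact root-convex lower region $C$ such that $\Delta(\,\cdot\,;C)$ is negative at some point of $C$.*

The set in part (i) is a lower region that is convex in the coordinates $s_i^q$, so the exponent $1/2$ is sharp. The Jeffreys prior is the uniform measure for the Fisher metric, so part (ii) shows that the literal geometric translation of Hartigan's theorem fails even for lower regions.

The proofs use three lemmas. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 3.1.** *Let $a>0$. Realize $X_\Lambda\sim\mathrm{Po}(\Lambda)$ so that $(X_\Lambda-\Lambda)/\sqrt\Lambda\to Z\sim\mathrm N(0,1)$ almost surely as $\Lambda\to\infty$.*

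*(i) If $s\sim\mathrm{Ga}(X_\Lambda+a,1)$, then the density of $z=(s-\Lambda)/\sqrt\Lambda$ converges almost surely to $\phi(z-Z)$ in $L^1((1+|z|)^kdz)$ for every $k\ge0$.*

*(ii) If $(\delta-\Lambda)/\sqrt\Lambda\to z$, then $L(\delta,\Lambda)\to z^2/2$. Also, $E[L(X_\Lambda+a,\Lambda)]\to1/2$.*

Lemma 3.1 is used as follows. Suppose that some of the means tend to infinity and that, after those coordinates are standardized, the indicator of the region converges almost everywhere to that of a set of positive measure. Then the truncated posterior means converge to those of a *limit problem*. In that problem, the standardized coordinates are normal means with true value $0$, a flat prior, and half the squared error as loss. By Fatou's lemma, $\limsup\Delta$ is at most the reduction in risk in the limit problem.

**Lemma 3.2.** *Let $d=1$, $a\ge1$, and $1<c\le\infty$. Then $\Delta(\lambda;[\lambda,c\lambda])<0$ for all sufficiently large $\lambda$.*

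**Lemma 3.3.** *Let $X\sim\mathrm{Po}(\lambda)$, $A=X+1/2$, and $S\mid X\sim\mathrm{Ga}(A,1)$, and let $Z\sim\mathrm N(0,1)$ be independent of $(X,S)$. Put*
$$\nu=\lambda^{-4},\quad r=\sqrt{\lambda S},\quad\psi=2(\sqrt S-\sqrt\lambda)_+,\quad m(x,z)=E[\Phi(-z-\nu\psi)\mid X=x].$$
*Then, for all sufficiently large $\lambda$,*
$$E\Big[1(S>\lambda)\phi(Z+\nu\psi)\Big\{\frac1{m(X,Z)}-\frac rA\,\frac2{m(X,Z)+m(X+1,Z)}\Big\}\Big]<0.\tag{3.3}$$

**Proof of Theorem 3.2.** Sufficiency follows from Theorem 3.1. Suppose that $C$ is not lower. Its sections parallel to the axes are intervals, and it is the closure of its interior. If every such section through an interior point started at $0$, then $C$ would be lower. Hence there are an index $i$ and an interior point $s$ whose section in direction $i$ is $[s_*,cs_*]$, with $s_*>0$ and $1<c\le\infty$. By the convexity of $\sqrt C$, all points of this section other than its endpoints are interior to $C$.

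Take $\lambda_i=t_is_*$ and $\lambda_j=t_js_j$ for $j\ne i$. Fix $t_i$ so large that Lemma 3.2 applies to $\lambda_i$, and let $t_j\to\infty$ for $j\ne i$. In the limit problem, coordinate $i$ is restricted to $[\lambda_i,c\lambda_i]$ and the others are unrestricted. Thus $\limsup\Delta(\lambda;tC)\le\Delta(\lambda_i;[\lambda_i,c\lambda_i])<0$. $\square$

**Proof of Theorem 3.3.** For part (i), note that $X_1=0$ almost surely. The risk of $X+a$ tends to $a_1+1/2$. After $s_1$ is integrated out, truncation multiplies the posterior density of $z=(s_2-\Lambda)/\sqrt\Lambda$ by a constant multiple of
$$W(z)=\int_0^{\{1-(s_2/\Lambda)^q\}_+^{1/q}}s_1^{a_1-1}e^{-s_1}ds_1.$$
Let $k=a_1/q$. Then $a_1\Lambda^{k/2}W(z)$ is at most $(-z)_+^k$ and tends to $q^k(-z)_+^k$. By Lemma 3.1, the posterior mean of $z$ tends to the mean $\delta(Z)$ of the density proportional to $(-z)_+^k\phi(z-Z)$.

The variance of this density is $\delta'(Z)\ge0$, and integration by parts gives
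$$\delta'(Z)+\delta(Z)^2-Z\delta(Z)=k+1.$$
So $\delta$ grows at most linearly, and Stein's identity yields $E[\delta(Z)^2]=k+1$. By Fatou's lemma, the lower limit of the risk of $\delta^C$ is at least $a_1/(2q)+1/2$, which exceeds $a_1+1/2$.

For part (ii), use the notation of Lemma 3.3 and fix a scalar $\lambda$ for which (3.3) holds. Let
$$C=\{s:\sqrt{s_2}+\nu(\sqrt{s_1}-\sqrt\lambda)_+\le\sqrt\Lambda\},$$
take the true means to be $(\lambda,\Lambda)$, and let $\Lambda\to\infty$. In the limit problem, we observe $(X,Z)$ and the restriction is $z\le-2\nu(\sqrt{s_1}-\sqrt\lambda)_+$. Write $m=m(X,Z)$, with primes for derivatives in the second argument. The truncated posterior means are $D=A\,m(X+1,Z)/m$ and $Z+m'/m$.

Integration by parts in $S$ gives
$$A-D=\frac\nu mE[\sqrt S\,1(S>\lambda)\phi(Z+\nu\psi)\mid X,Z],$$
and the reduction in risk in the first coordinate is $E[(A-D)\{1-\lambda/\ell(A,D)\}]$. By Stein's identity, the reduction in the second coordinate is
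$$-E\Big[Z\frac{m'}m+\frac12\Big(\frac{m'}m\Big)^2\Big]=-\frac12E\Big[\frac{Zm'+m''}m\Big]=-\frac\nu2E\Big[\frac{\psi\,\phi(Z+\nu\psi)}m\Big].$$
The sum of the two reductions is
$$\nu\sqrt\lambda\,E\Big[1(S>\lambda)\frac{\phi(Z+\nu\psi)}m\Big\{1-\frac r{\ell(A,D)}\Big\}\Big].$$
This is negative by the second inequality in (2.2) and by (3.3). Hence $\Delta((\lambda,\Lambda);C)<0$ for large $\Lambda$. $\square$

These results leave open whether Theorem 3.1 extends to some $a_i$ strictly between $1/2$ and $1$.

## 4 The Multinomial Case

### 4.1 Bayes estimators

Let $N=n+|a|+b$, and let $f$ be adapted to the true odds $\theta$ and have bounded support. We multiply the Dirichlet prior by $f(s)$, where $s$ denotes the odds. For $x\in\{0,1,\dots\}^d$, put $x_0=n-|x|$, $A_i=x_i+a_i$, and $A_0=x_0+b$. Let $q_x(s)\propto s^{x+a-1}(1+|s|)^{-N}$ be normalized by $\int fq_x\,ds=1$, and let
$$D_i(x)=N\int\frac{s_ifq_x}{1+|s|}ds,\qquad D_0(x)=N\int\frac{fq_x}{1+|s|}ds.$$
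The untruncated and the new Bayes estimates of $p_j$ are $A_j/N$ and $D_j/N$. Put $r_i=\sqrt{\theta_is_i}$ and define $u_i,v_i,u$ by (3.1). As before,
$$u_i=A_i-D_i\ge0,\qquad u=D_0-A_0,\qquad\frac{q_{x+e_i}(s)}{D_0(x+e_i)}=\frac{s_iq_x(s)}{D_i(x)},\qquad\sum_iv_i\le u.\tag{4.1}$$
Since $f$ has bounded support, these relations also hold when $x_0=-1$.

Let $\xi_i=A_i/D_i\ge1$, $\rho=D_0/A_0\ge1$, and $\tau=\log\rho$ on the sample space. The reduction in risk is
$$\Delta_f=p_0E_p\Big[\tau-\sum_i\theta_i\log\xi_i\Big].\tag{4.2}$$

### 4.2 Sufficient conditions for domination

**Theorem 4.1.** *Suppose that $a_1,\dots,a_d,b\ge1$. Let $C$ be a root-convex lower region on which $|s|\le1/(19b)$. Then $\Delta_n(p;C)>0$ for every $n\ge1$ and every $p$ with $\theta\in C$. For every $l\ge1$, the Bayesian predictive density based on the truncated prior also has strictly smaller risk than the untruncated one at every such $p$.*

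For the uniform prior, the size condition says that $p_0\ge0.95$ on the restricted space. For example, any finite system of constraints $\sum_iw_ip_i\le1$ with all $w_i\ge20$ is covered, together with any further bounds $p_i\le c_ip_0$ with $c_i>0$. The case $d=1$ is as follows.

**Corollary 4.1.** *Let $X\sim\mathrm{Bin}(n,p)$ with $p\le\overline p$, and let $a,b\ge1$. If $\overline p\le1/(1+19b)$, then the Bayesian procedures based on the truncated $\mathrm{Beta}(a,b)$ prior dominate the untruncated ones for every $n$.*

By comparison, the upper bound on the risk difference in Theorem 3.1 of Hamura (2021) is positive at $p=\overline p$ for every fixed $\overline p$ once $n$ is large. Theorem 3.2 of that paper shows that domination requires $\overline p/(1-\overline p)<(n+a)/b$. A size condition of order $1/b$ is therefore unavoidable, although we have not optimized the constant $19$.

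Both terms of (4.2) are nonlinear, and the constant weight $1/2$ used in the proof of Theorem 3.1 no longer suffices. We replace it by
$$\beta(y)=\frac{5+\min\{y,2\}}{12}\in\Big[\frac5{12},\frac7{12}\Big],\qquad y\ge0.$$

**Lemma 4.1.** *Let $\rho,\xi\ge1$, $y>y_-\ge0$, and $0\le\eta\le\min\{1,(y-y_-)/19\}$. Put $\omega=1/\{\cosh(\log\rho)\cosh(\frac14\log\xi)\}$. Then*
$$(1+\eta)\rho\Big\{\frac{\omega\sqrt\xi}y-\frac{\beta(y)\xi}{y^2}\Big\}_++\beta(y_-)\le\frac{2\rho}{1+\rho}.$$

**Proof of Theorem 4.1.** Let $\overline\theta=1/(19b)$ and $\theta\in C$. First let $f$ be adapted to $\theta$ and vanish outside $C$. Indices with $\theta_i=0$ contribute nothing to the sum in (4.2), and the definitions and inequalities for individual indices below concern only those with $\theta_i>0$.

The measure $d\mu_{i,x}=g_ir_iq_x\,ds/D_0(x)$ has mass $v_i/D_0$ and is carried by $\{0<r_i\le\overline\theta\}$. Define
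$$B_i(x)=1(x_i\ge1)\int\beta(y_-)\,d\mu_{i,x},\qquad y_-=\frac{x_i}{r_i(x_0+1)}.$$
Put $B_i^+(x)=\theta_ix_0B_i(x+e_i)/(x_i+1)$ if $x_0\ge1$, and $B_i^+(x)=0$ if $x_0=0$. The ratio of the probabilities of $x+e_i$ and $x$ is $\theta_ix_0/(x_i+1)$, so $E_p[B_i^+]=E_p[B_i]$. Thus $\Delta_f=p_0E_p[G(X)]$, where
$$G=\tau-\sum_i(\theta_i\log\xi_i+B_i-B_i^+).$$
We show that, at every sample point,
$$G\ge\frac1{120}\Big(\tau-2\tanh\frac\tau2\Big).\tag{4.3}$$

*Case 1: $x_0\ge b$.* Put
$$\eta=\frac b{x_0}\le1,\qquad y=\frac{x_i+1}{r_ix_0},\qquad\sigma_i=\frac{D_0(x_i+1)}{A_ix_0}.$$
Then $\sigma_i\le(1+\eta)\rho$ and $y-y_-\ge1/(r_ix_0)\ge19\eta$. By (4.1),
$$B_i^+=\sigma_i\int\frac{\beta(y)\xi_i}{y^2}d\mu_{i,x},\qquad\theta_i(\xi_i^{1/2}-\xi_i^{-1/2})=\frac{\theta_iu_i\sqrt{\xi_i}}{A_i}=\sigma_i\int\frac{\sqrt{\xi_i}}yd\mu_{i,x}.$$
The tangent to $\sinh$ at $\tau$ gives $z\le\sinh z/\cosh\tau+\tau-\tanh\tau$ for $z\ge0$. Taking $z=\frac14\log\xi_i$, we obtain
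$$\log\xi_i\le\omega(\xi_i^{1/2}-\xi_i^{-1/2})+4(\tau-\tanh\tau),$$
where $\omega$ is as in Lemma 4.1 with $\xi=\xi_i$. That lemma now yields
$$\theta_i\log\xi_i+B_i-B_i^+\le\frac{2\rho}{1+\rho}\frac{v_i}{D_0}+4\theta_i(\tau-\tanh\tau).$$
Since $\sum_iv_i/D_0\le u/D_0=1-1/\rho$ and $|\theta|\le1/19$,
$$G\ge\tau-2\tanh\frac\tau2-\frac4{19}(\tau-\tanh\tau).$$
Integrating $\tanh^2z\le4\tanh^2(z/2)$ gives $\tau-\tanh\tau\le4\{\tau-2\tanh(\tau/2)\}$, and (4.3) follows.

*Case 2: $x_0<b$.* Let $k=|x|+|a|=N-A_0$. We have $u(x+e_i)\le k+1$ and $D_0(x+e_i)=u(x+e_i)+A_0-1$, where $A_0=A_0(x)\ge1$. Hence
$$\frac{v_i(x+e_i)}{D_0(x+e_i)}\le\frac{u(x+e_i)}{D_0(x+e_i)}\le\frac{k+1}N.$$
By the Cauchy-Schwarz inequality and (4.1),
$$(\theta_iu_i)^2\le v_i\int g_ir_i^3q_x\,ds=v_i\theta_iD_i\frac{v_i(x+e_i)}{D_0(x+e_i)}\le v_i\theta_iD_i\frac{k+1}N.$$
Also, $D_0\ge N/(1+\overline\theta)$ and $\overline\theta A_0\le2/19$, so that $u/D_0\ge(k-2/19)/N$. Note that $u_i^2/D_i=4A_i\sinh^2(\frac12\log\xi_i)$ with $A_i\ge1$, and that $u^2/D_0=4A_0\sinh^2(\tau/2)$. It follows that
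$$\sum_i\theta_i\sinh^2\frac{\log\xi_i}2\le\frac{(k+1)u}{4N}\le\frac{c_k^2}{\overline\theta}\sinh^2\frac\tau2,\qquad c_k=\sqrt{\frac{2(k+1)}{19k-2}}.$$
The function $\sinh^2$ is convex and vanishes at $0$, and $c_k/\overline\theta\ge1$. Therefore, by Jensen's inequality,
$$\sinh\Big(\sum_i\frac{\theta_i\log\xi_i}{2\overline\theta}\Big)\le\frac{c_k}{\overline\theta}\sinh\frac\tau2\le\sinh\frac{c_k\tau}{2\overline\theta},$$
that is, $\sum_i\theta_i\log\xi_i\le c_k\tau$.

If $x=0$, then every $B_i$ vanishes and $c_k^2\le4/17$, so $G\ge\tau/2$. If $x\ne0$, then $k\ge2$ and $c_k^2\le1/6$, while $\sum_iB_i\le\frac7{12}(1-1/\rho)\le\frac7{12}\tau$. So $G\ge(5/12-1/\sqrt6)\tau\ge\tau/120$. This proves (4.3).

Finally, apply (4.3) to $f_\varepsilon$ and $(1-\varepsilon)^2\theta$ from Lemma 2.1, and let $\varepsilon\to0$. All expectations are finite sums, so
$$\Delta_n(p;C)\ge\frac{p_0}{120}E_p\Big[\tau-2\tanh\frac\tau2\Big],$$
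where $\tau$ is now computed with $f=1_C$. Under a Dirichlet distribution, $|s|$ is independent of $s/|s|$. Truncation to $C$ therefore strictly increases the mean of $1/(1+|s|)$, and so $\tau>0$ at every sample point. The statement on prediction follows from Lemma 2.2. $\square$

## 5 Appendix

**Proof of Lemma 2.1.** Let $\kappa(v)=\inf\{c>0:v\in c\sqrt C\}$. Since $C$ contains a cube with a vertex at $0$, this function is finite on $\mathbb R_+^d$. It is convex, positively homogeneous, and nondecreasing in each coordinate, and $\sqrt C=\{\kappa\le1\}$. Choose a smooth nonincreasing $\chi$ equal to $1$ on $[0,1-\varepsilon]$ and to $0$ on $[1,\infty)$, and put $f_\varepsilon(s)=\chi(\kappa(\sqrt s))$. Then $g_i\ge0$ and $f_\varepsilon\to1_C$ almost everywhere.

Let $v=\sqrt s$ and $w=(1-\varepsilon)\sqrt\lambda$. By convexity, almost everywhere,
$$\sum_ig_iv_i(v_i-w_i)=-\tfrac12\chi'(\kappa(v))\nabla\kappa(v)\cdot(v-w)\ge-\tfrac12\chi'(\kappa(v))\{\kappa(v)-\kappa(w)\}.$$
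The right-hand side is nonnegative, because $\kappa(v)\ge1-\varepsilon\ge\kappa(w)$ wherever $\chi'(\kappa(v))\ne0$. $\square$

**Proof of Lemma 2.2.** Let $\Pi$ denote untruncated posterior probability. The ratio of the two predictive densities is $\Pi(C\mid X,Y)/\Pi(C\mid X)$, so the reduction in risk is the increment of $E[\log\Pi(C\mid\text{data})]$. In the multinomial case, we telescope over the $l$ trials and note that a one-step predictive density is the posterior mean.

In the Poisson case, let $m_\tau(x)$ be the posterior probability of $C$ given counts $x$ with means $\tau\lambda$. Direct calculation gives
$$\tau\frac\partial{\partial\tau}\log m_\tau(x)=|x|+|a|-|\delta^{\tau C}(x)|,\qquad\frac{m_\tau(x+e_i)}{m_\tau(x)}=\frac{\delta_i^{\tau C}(x)}{x_i+a_i}.$$
Since $C$ contains a cube and $0\le\delta^{\tau C}(x)\le x+a$, both $\log m_\tau(x)$ and its derivative grow at most polynomially in $x$, locally uniformly in $\tau$. Termwise differentiation then gives $\frac d{d\tau}E_{\tau\lambda}[\log m_\tau(X)]=\Delta(\tau\lambda;\tau C)/\tau$. $\square$

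**Proof of Lemma 3.1.** Stirling's formula gives pointwise convergence in part (i). The weighted $L^1$ convergence follows from Scheffé's lemma and the boundedness of the moments of standardized gamma variables. The first claim of part (ii) is a Taylor expansion. The second follows by uniform integrability, since $L(X_\Lambda+a,\Lambda)\le(X_\Lambda+a-\Lambda)^2/(X_\Lambda+a)$ and the right-hand side has a bounded second moment. $\square$

**Proof of Lemma 3.2.** Let $q_x$ be the truncated posterior density, $A=X+a$, and $D=\delta^C(X)$, where $C=[\lambda,c\lambda]$. Integration by parts gives $A-D=[sq_X(s)]_\lambda^{c\lambda}$. Hence $\Delta(\lambda;C)=F(c\lambda)-F(\lambda)$, where $F(\infty)=0$ and
$$F(s)=E_\lambda[sq_X(s)\{1-\lambda/\ell(A,D)\}].$$
The sequence $w_x=P_\lambda(X=x)\lambda q_x(\lambda)$ is summable. By (2.2), $w_{x+1}/w_x=\lambda^2/\{(x+1)D\}\ge\{\lambda/\ell(A,D)\}^2$. Therefore, for every $k$,
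$$F(\lambda)\ge\sum_x(w_x-\sqrt{w_xw_{x+1}})=\frac{w_0}2+\frac12\sum_x(\sqrt{w_{x+1}}-\sqrt{w_x})^2\ge\frac{w_k}{2(k+1)},$$
by the Cauchy-Schwarz inequality. Take $k=\lfloor\lambda\rfloor$. Since $q_k(\lambda)$ is at least the untruncated posterior density, Stirling's formula shows that $w_k$ is bounded away from zero. Thus $\liminf\lambda F(\lambda)>0$.

Now let $c<\infty$ and $c'=(1+c)/2$. We have $F(c\lambda)\le E_\lambda[c\lambda q_X(c\lambda)]$ and
$$\frac1{q_X(c\lambda)}=\int_\lambda^{c\lambda}\Big(\frac s{c\lambda}\Big)^{A-1}e^{c\lambda-s}ds.$$
Dropping the exponential gives $c\lambda q_X(c\lambda)\le A/(1-1/c)$, so the contribution of $\{A>c'\lambda\}$ is exponentially small. If $A\le c'\lambda$, integrating only over $[c'\lambda,c'\lambda+1]$ gives $q_X(c\lambda)\le e^{1-\gamma\lambda}$, where $\gamma=c-c'-c'\log(c/c')>0$. Hence $F(c\lambda)<F(\lambda)$ for large $\lambda$. $\square$

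**Proof of Lemma 3.3.** By the duplication formula, the joint density of $(X,S)$ is proportional to $e^{-s}s^{-1/2}(2\sqrt{\lambda s})^{2x}/(2x)!$. So $\sqrt S$ is distributed as $|\mathrm N(\sqrt\lambda,1/2)|$, and
$$P(X=x\mid S)=\frac{(2r)^{2x}}{(2x)!\cosh2r}.\tag{5.1}$$

Put $\psi_j(x)=E[\psi^j\mid X=x]$, $M(x)=m(x,Z)/\Phi(-Z)$, and $h=\phi(Z)/\Phi(-Z)\le1+|Z|$. Since $-1<(\log\Phi)''<0$, we have $e^{-hv-v^2/2}\le\Phi(-Z-v)/\Phi(-Z)\le e^{-hv}$ for $v\ge0$. With Jensen's inequality, this gives
$$\frac1{M(x)}\le e^{\nu h\psi_1(x)+\nu^2\psi_2(x)/2},\qquad M(x)\le1-\nu h\psi_1(x)+\frac{\nu^2h^2\psi_2(x)}2.$$
Let $w=\phi(Z+\nu\psi)/\Phi(-Z)=he^{-\nu Z\psi-\nu^2\psi^2/2}$. Apply $1/z\ge2-z$ to $z=\{M(X)+M(X+1)\}/2$ and expand the exponentials. The left-hand side of (3.3) is then at most
$$E[1(S>\lambda)w(1-r/A)]+\nu E[h^2]H+O(\lambda^2\nu^2),\tag{5.2}$$
where
$$H=E\Big[1(S>\lambda)\Big\{\psi_1(X)-\frac r{2A}\big(\psi_1(X)+\psi_1(X+1)\big)\Big\}\Big].$$
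The remainder bound follows from Hölder's inequality and two facts. First, $\psi$ is stochastically smaller than $|\mathrm N(0,2)|$, so $E[e^{c\{Z^2+\psi^2+\psi_2(X)\}}]$ is bounded in $\lambda$ for some $c>0$. Second, $r/A\le2r$ and $\psi_j(X+1)\le2E[S\psi^j\mid X]$ have $L^p$ norms $O(\lambda)$ for every finite $p$.

By (5.1), $E[1-r/A\mid S]=1-\tanh2r$. Since $w$ depends only on $(S,Z)$, the first term of (5.2) is $O(e^{-4\lambda})$. Again by (5.1), $E[r\psi_1(X+1)/(2A)\mid S]=E[X\psi_1(X)/(2r)\mid S]$, so
$$H=E\Big[1(S>\lambda)\frac{\psi_1(X)}{4r}\Big\{1-\frac{2(A-r)^2}A\Big\}\Big].$$
As $\lambda\to\infty$, the pair $(X-\lambda,S-X)/\sqrt\lambda$ converges in distribution to independent standard normal variables $(U,V)$. Its moments are bounded and $E[A^{-p}]=O(\lambda^{-p})$, which gives uniform integrability. With $\Psi(u)=E[(u+V)_+]$, we obtain
$$4\lambda H\to E\Big[1(U+V>0)\Psi(U)\Big\{1-\frac{(U-V)^2}2\Big\}\Big]=-\frac12E[1(U+V>0)\phi(U)]<0.$$
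Here we integrated by parts twice in $(U-V)/\sqrt2$, which is independent of $U+V$, and used $\Psi''=\phi$. The second term of (5.2) is thus negative and of exact order $\lambda^{-5}$, while the other terms are $O(\lambda^{-6})$. $\square$

**Proof of Lemma 4.1.** Write $\beta=\beta(y)$ and $\zeta=(\rho-1)/(\rho+1)\in[0,1)$, so that $2\rho/(1+\rho)=1+\zeta$. Let $P=\rho(\omega\sqrt\xi/y-\beta\xi/y^2)_+$ and $\eta'=\min\{1,(y-2)_+/19\}$. It suffices to prove
$$(1+\eta')P\le1+\zeta-\beta.\tag{5.3}$$
Indeed, (5.3) implies $P\le19/12$. Also, $19(\eta-\eta')\le\min\{y,2\}-\min\{y_-,2\}$. Hence $(\eta-\eta')P\le\beta-\beta(y_-)$, and adding this to (5.3) gives the lemma.

Put $c=\{\cosh(\log\rho)\}^{2/3}$ and $K=c\sqrt\xi\ge1$, and let $\gamma=\cosh(\frac12\log K)$. Since $\gamma\le\sqrt c\cosh(\frac14\log\xi)$, we have $c\omega\le1/\gamma$. Since $\cosh(\log\rho)=(1+\zeta^2)/(1-\zeta^2)$,
$$\frac\rho{c^2}=\frac{(1+\zeta)^2}{1+\zeta^2}\Big(\frac{1-\zeta^2}{1+\zeta^2}\Big)^{1/3}\le(1+2\zeta)\Big(1-\frac{\zeta^2}3\Big)\le1+2\zeta-\frac{\zeta^2}3.$$
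Therefore,
$$P\le\Big(1+2\zeta-\frac{\zeta^2}3\Big)Q_+,\qquad Q=\frac K{\gamma y}-\frac{\beta K^2}{y^2}.\tag{5.4}$$
We will use the identity
$$\frac\beta y+(1-\beta)y=1+\frac{(y-1)^2(5-y)}{12y},\qquad0<y\le2.\tag{5.5}$$

Suppose first that $y<1$. Then $K\ge1\ge y/(2\beta)$, so (5.5) gives
$$Q\le\frac Ky-\frac{\beta K^2}{y^2}\le\frac1y-\frac\beta{y^2}\le1-\beta-\frac{(1-y)^2}3.$$
If $Q\le0$, then (5.3) is trivial. Otherwise, by (5.4) and $1-\beta=1/2+(1-y)/12$,
$$P\le1+\zeta-\beta-\frac{\zeta^2-\zeta(1-y)+2(1-y)^2}6\le1+\zeta-\beta.$$

Suppose next that $y\ge1$, and put $\alpha=(1-\beta)/(1+\eta')$. Since $1-\beta\le1/2$, (5.3) follows from (5.4) once we show that $Q\le\alpha$, or equivalently,
$$\frac{\beta K}y+\frac{\alpha y}K\ge\frac1\gamma.\tag{5.6}$$
The left-hand side is at least $2\sqrt{\alpha\beta}\ge\sqrt{35/72}>2/3$, which settles the case $\gamma\ge3/2$. If $1\le\gamma\le3/2$, then
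$$\frac1\gamma\le1-\frac{\gamma^2-1}4=\frac98-\frac{K+1/K}{16}.$$
By the inequality of arithmetic and geometric means, (5.6) holds if $4(\beta/y+\frac1{16})(\alpha y+\frac1{16})\ge\frac{81}{64}$, that is, if
$$16\alpha\beta+\beta/y+\alpha y\ge5.\tag{5.7}$$
We check this in three ranges.

- For $1\le y\le2$, we have $16\alpha\beta=4-(y-1)^2/9$, and (5.5) gives $\beta/y+\alpha y\ge1+(y-1)^2/8$.
- For $2\le y\le21$, we have $\beta=7/12$ and $\alpha=95/\{12(y+17)\}$. Then (5.7) becomes $35y+119/y\ge379/3$. The left-hand side is increasing on this range and equals $129.5$ at $y=2$.
- For $y\ge21$, we have $\alpha=5/24$ and $16\alpha\beta+\alpha y>6$. $\square$

## References

Aitchison, J. (1975). Goodness of prediction fit. *Biometrika*, 62, 547–554.

Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. *Electron. J. Stat.*, 5, 172–191.

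Hamura, Y. (2021). Bayesian point estimation and predictive density estimation for the binomial distribution with a restricted probability parameter. arXiv:2103.00518.

Hamura, Y. and Kubokawa, T. (2019). Bayesian predictive distribution for a negative binomial model. *Math. Methods Statist.*, 28, 1–17.

Hamura, Y. and Kubokawa, T. (2020). Bayesian predictive distribution for a Poisson model with a parametric restriction. *Comm. Statist. Theory Methods*, 49, 3257–3266.

Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.*, 67, 285–288.

Hudson, H.M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.*, 6, 473–484.

Katz, M.W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.*, 32, 136–142.

Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. *Ann. Statist.*, 32, 1744–1769.

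Komaki, F. (2006). A class of proper priors for Bayesian simultaneous prediction of independent Poisson observables. *J. Multivariate Anal.*, 97, 1815–1828.

Kubokawa, T., Marchand, É., Strawderman, W.E. and Turcotte, J.-P. (2013). Minimaxity in predictive density estimation with parametric constraints. *J. Multivariate Anal.*, 116, 382–397.

Li, X. and Komaki, F. (2022). Improved nearly minimax prediction for independent Poisson processes under Kullback-Leibler loss. arXiv:2209.14618.

L'Moudden, A., Marchand, É., Kortbi, O. and Strawderman, W.E. (2017). On predictive density estimation for Gamma models with parametric constraints. *J. Statist. Plann. Inference*, 185, 56–68.
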